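# The Vertex Number of Linear Positive Systems: A Bound without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controllable cone of a discrete-time linear positive system can grow for many more steps than the dimension $n$. We consider single-input systems with an irreducible system matrix, a controllability matrix of full rank and a polyhedral controllable cone. We ask how long the cone can keep growing after it has captured the Frobenius eigenvector. If the capture takes $k_F$ steps, then the growth stops within $O(k_F\,n\log n)$ steps, however close the other eigenvalues are to the spectral circle. The factor $n\log n$ is optimal up to a power of $\log n$, and no bound in terms of $n$ and $k_F$ exists if the system matrix may have negative entries. For fixed $n$, it follows that the duration of the growth has exact order $1/\theta$, where $\theta$ is the least angle between the positive real axis and an eigenvalue other than the Perron root.

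**Keywords:** Linear positive systems, Controllability, Vertex number, Nonnegative recursions

## 1. Introduction

This paper concerns the time that a linear positive system needs to reach all states that it can reach at all.

Without sign constraints on the input, $n$ steps suffice in dimension $n$. With nonnegative inputs the states reachable from the origin form a cone, which may grow for much longer, or forever [2]. Zeinaly, van Schuppen and De Schutter [1] call the step at which the growth stops the *vertex number*. Their test for controllability of a target set takes an upper bound on this number as given. For irreducible single-input systems of full rank, they observe that the growth stops if and only if the Frobenius eigenvector is reached in finite time. This suggests the following problem: *Once the controllable cone has captured the Frobenius eigenvector, for how long can it keep growing?*

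Whether the growth stops is well understood. Spectral criteria were given by Farina and Benvenuti [3, 4] and in [1]. The underlying theorem on nonnegative recursions is due to Roitman and Rubinstein [5]; see also Handelman [6]. Less is known about when it stops. Benvenuti [7] determined the number of steps for third-order systems with real eigenvalues. Taghavian and Sjölund [8] met the same polynomial problem in positive realization. When the arguments of the poles are rational multiples of $2\pi$ whose reduced denominators satisfy a non-divisibility condition, they bound the degree by a product of these denominators. The capture time, in contrast, is governed by the classical problem of finding a multiple of a polynomial with nonnegative coefficients. That problem goes back to Poincaré, Meissner and Turán, and it has good bounds in terms of the arguments of the roots alone; see [9].

We show that positivity of the system matrix ties the two problems together. For the class of [1], Theorem 2 bounds the vertex number by $O(n\log n)$ times the capture time, with no condition on the moduli of the eigenvalues or on the arithmetic of their arguments. Corollary 1 then determines the vertex number from a single angle, up to a factor polynomial in $n$. Theorem 3 shows that the factor in Theorem 2 is optimal up to logarithms.

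Section 2 states the problem, and Section 3 translates it into polynomials. The upper bound is proved in Section 4 and its sharpness in Section 5. Auxiliary results are collected in the Appendix.

## 2. Problem Formulation

### 2.1. The qualitative view

Consider the system $x(t+1)=Ax(t)+bu(t)$ with $x(0)=0$ and $u(t)\ge0$. Following [1], write
$$\mathrm{Conset}_k(A,b)=\mathrm{cone}(b,Ab,\dots,A^{k-1}b),\qquad \mathrm{Conset}_{\rm f}(A,b)=\bigcup_{k\ge1}\mathrm{Conset}_k(A,b).$$
The same notation is used with an input matrix $B$ in place of $b$.

**Theorem 1** ([1, Th. 3]). *Let $A\in\mathbb R_+^{n\times n}$ be irreducible, let $b\in\mathbb R^n_+$, and let $\operatorname{rank}[b\ Ab\ \dots\ A^{n-1}b]=n$. Then $\mathrm{Conset}_{\rm f}(A,b)$ is polyhedral if and only if the spectral radius $\rho(A)$ is the only eigenvalue of $A$ in $(0,\infty)$.*

We call $(A,b)$ *admissible* if $n\ge2$, the hypotheses of Theorem 1 hold, and $\mathrm{Conset}_{\rm f}(A,b)$ is polyhedral. Scaling $A$ changes none of the cones, so we assume $\rho(A)=1$ throughout.

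### 2.2. The quantitative view

**Definition 1.** The *vertex number* $k_{\rm vert}$ is the least $k$ with $A^kb\in\mathrm{Conset}_k(A,b)$, or equivalently with $\mathrm{Conset}_k(A,b)=\mathrm{Conset}_{\rm f}(A,b)$. The *capture time* $k_F$ is the least $k$ for which $\mathrm{Conset}_k(A,b)$ contains an eigenvector for the eigenvalue $1$.

For $k=k_{\rm vert}$, the rank condition gives a *nonnegative recursion*
$$A^k=\sum_{i<k}\alpha_iA^i,\qquad \alpha_i\ge0 .$$
Since $1$ is an eigenvalue, $\sum_i\alpha_i=1$. Let $(x_t)$ be a real sequence that is a linear combination of the sequences $(\lambda^t)$ with $\lambda\in\operatorname{spec}(A)$. Each term with $t\ge k$ is then an average of the preceding $k$ terms, so
$$\inf_{t\ge0}x_t=\min_{0\le t<k_{\rm vert}}x_t. \tag{1}$$

One might expect that bounding $k_{\rm vert}$ in terms of $k_F$ only requires the eigenvalue $1$ to be simple and dominant. This is not so.

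**Example 1** (a system that is not positive). Let $A=\operatorname{diag}(1,-s,-s^2)$ with $0<s<1$, and let $b=(1,1,1)^{\rm T}$. The cone is polyhedral by [5]. The vector $(A+sI)(A+s^2I)b$ is an eigenvector for $1$, so $k_F\le3$. Put $x_t=(-s)^t-(-s^2)^t$. As $s\to1$, each fixed term tends to $0$, whereas $\inf_tx_t\to-1/4$. By (1), $k_{\rm vert}\to\infty$.

A bound must therefore use the signs of the entries of $A$. For admissible pairs we address three subproblems:

1. Bound $k_{\rm vert}/k_F$ in terms of $n$ alone.
2. Estimate $k_{\rm vert}$ from the arguments of the eigenvalues.
3. Construct systems for which $k_{\rm vert}/k_F$ is nearly as large as possible.

## 3. Polynomial Concepts

For a polynomial or power series $f$, we denote the coefficient of $z^t$ by $f_t$. Inequalities between series are coefficientwise, and inequalities between matrices are entrywise. The vector of ones is $\mathbf 1$.

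Let $p_A$ be the characteristic polynomial of $A$. Its roots, listed with multiplicity, are $\lambda_1=1,\lambda_2,\dots,\lambda_n$. For $j\ge2$ put $\theta_j=|\arg\lambda_j|\in[0,\pi]$, with $\theta_j=\pi$ if $\lambda_j=0$. Let $\theta=\min_{j\ge2}\theta_j$.

The next proposition is elementary, and part (d) is classical [9].

**Proposition 1.** *Let $(A,b)$ be admissible.*

*(a) $k_{\rm vert}$ is the least degree of a multiple of $p_A$ of the form $x^k-\sum_{i<k}\alpha_ix^i$ with all $\alpha_i\ge0$.*

*(b) $k_F-1$ is the least degree of a multiple $r$ of $p_A(x)/(x-1)$ with $r\ge0$ and $r(1)=1$.*

*(c) $n\le k_F\le k_{\rm vert}$.*

*(d) $1+\pi/\theta\le k_F\le 1+\sum_{j\ge2}\lceil\pi/(2\theta_j)\rceil\le 1+\pi\sum_{j\ge2}1/\theta_j$.*

*Proof.* By the rank condition, $f(A)b=0$ if and only if $p_A$ divides $f$. This gives (a).

For $0\ne r\ge0$ we have $r(1)>0$, so $r(A)b\neq0$. This vector is an eigenvector for $1$ exactly when $p_A$ divides $(x-1)r$. This gives (b).

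The polynomial in (a) equals $(x-1)\sum_i\alpha_i(x^i+\dots+x^{k-1})$, so (c) follows from (b).

For (d), put $t_j=\lceil\pi/(2\theta_j)\rceil\le\pi/\theta_j$. Then $\operatorname{Re}\lambda_j^{t_j}\le0$. Pairing conjugate factors shows that
$$\prod_{j\ge2}\bigl(x^{t_j}-\lambda_j^{t_j}\bigr)\ge0, \tag{2}$$
which proves the upper bound. If $\theta<\pi$, take an eigenvalue $\lambda$ with argument $\theta$. Any $r\ge0$ with $1\le\deg r<\pi/\theta$ has $\operatorname{Im}r(\lambda)>0$, which proves the lower bound. If $\theta=\pi$, the lower bound follows from (c). ∎

## 4. Bounds on the Vertex Number

In Sections 4.1–4.3 no input vector is needed. We fix an irreducible $A\in\mathbb R_+^{n\times n}$ with $n\ge2$ and $\rho(A)=1$. We also fix a multiple $r\ge0$ of $p_A(x)/(x-1)$ with $r(1)=1$, and put
$$m=1+\deg r\ge n,\qquad N=4n.$$

A positive diagonal similarity turns $A$ into a row-stochastic matrix $P$. Let $\nu$ be its stationary distribution. Since $(P-I)r(P)=0$ and $\nu^{\rm T}r(P)=\nu^{\rm T}$, we have
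$$P^tr(P)=\mathbf 1\nu^{\rm T}\qquad(t\ge0). \tag{3}$$
Thus the Markov chain is exactly stationary at an independent random time with distribution $(r_j)$. This is a blind stopping rule in the sense of Lovász and Winkler [10]. In particular,
$$\text{for all states }x,y\text{ and all }t\ge0\text{ there is }0\le j<m\text{ with }(P^{t+j})_{xy}\ge\nu_y. \tag{4}$$

We will construct a multiple of $\det(I-zP)$ of the form $(1-C)(1+G)$ with $C\ge G\ge0$. The factor $1+G$ accounts for the rapidly decaying modes, and $1-C$ for the others. To obtain $C\ge G$, we compare both with the return probabilities of one state.

### 4.1. Return Probabilities

For a state $o$, put $u_t=(P^t)_{oo}$, so that $u_{s+t}\ge u_su_t$. Let $K$ be the matrix $P$ with row $o$ replaced by zero.

**Lemma 1.** *There are a state $o$ and an integer $L$ with $66m\ln N\le L\le67m\ln N$ such that:*

*(a) $\nu_o\ge2/N$ and $u_L\ge1/N$;*

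*(b) at least $L/N$ integers $t\in[0,L)$ satisfy $u_t\ge1/N$;*

*(c) $\rho(K)^L\le N^{-22}$.*

*Proof.* We have $|r|\le1$ on the closed unit disc. Dividing $r$ by a Blaschke product and using the maximum principle gives
$$x^m\le r(x)\le\prod_{|\lambda_j|<1}\left|\frac{x-\lambda_j}{1-\bar\lambda_jx}\right|\qquad(0<x\le1),$$
with equality at $x=1$. Comparing logarithmic derivatives at $1$ yields
$$m\ge\sum_{j\ge2}\frac{1-|\lambda_j|^2}{|1-\lambda_j|^2}=2\sum_{j\ge2}\frac1{1-\lambda_j}-(n-1).$$

Let $T_y\ge0$ be the hitting time of $y$. Since $n\le m$, Theorem 4 gives $\sum_y\nu_y\,\mathbb E_\nu T_y\le m$. Hence the states with $\mathbb E_\nu T_y>2m$ have total $\nu$-mass less than $1/2$. So do the states with $\nu_y<1/(2n)$. Choose $o$ outside both sets.

Applying (4) with $x=y=o$ and $t=\lceil66m\ln N\rceil$ gives $L$ in the stated range with $u_L\ge\nu_o$. This proves (a).

The expected number of visits to $o$ during $[0,L)$ is largest when the chain starts at $o$. Hence $\sum_{t<L}u_t\ge L\nu_o\ge2L/N$. Since $u_t\le1$, (b) follows.

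By (3), $\tau_x:=\mathbb E_xT_o\le m+\mathbb E_\nu T_o\le3m$ for every $x$. For $x\ne o$ we have $\tau_x>0$ and
$$\sum_{y\ne o}P_{xy}\tau_y=\tau_x-1\le\Bigl(1-\frac1{3m}\Bigr)\tau_x.$$
Therefore $\rho(K)\le e^{-1/(3m)}$, which gives (c). ∎

Fix such $o$ and $L$, and put $Q=P^L$. For $0<\epsilon\le N^{-3}$ define
$$\mathcal T(\epsilon)=\{t\in\mathbb Z:\ 0\le t\le2L,\ u_t\ge\epsilon^3\},\qquad d(\epsilon)=\gcd\mathcal T(\epsilon).$$
The number $d(\epsilon)$ divides $L$. It is the period that the chain appears to have when very unlikely returns are ignored.

The spectrum of an irreducible nonnegative matrix of period $d$ is invariant under rotation by $2\pi/d$. The next proof is a quantitative form of Wielandt's argument for that fact [11]. It allows the chain to be only nearly periodic.

**Proposition 2.** *Let $0<\epsilon\le N^{-3}$, and let $\lambda$ be an eigenvalue with $\epsilon\le|\lambda|^L\le1/2$. Then $\operatorname{Re}\lambda^t\le0$ for some multiple $t$ of $d(\epsilon)$ in $[L,3L]$.*

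*Proof.* Put $d=d(\epsilon)$. Write $\lambda=\omega\mu$ with $\omega^d=1$ and $|\arg\mu|\le\pi/d$. We claim that $|\arg\mu|>1/m$.

Suppose not. Then $\operatorname{Re}\mu^j\ge\epsilon/2$ for $0\le j<m$, so $|r(\mu)|\ge\epsilon/2$. The polynomial $q(x)=(1-x^L)r(x)$ therefore satisfies
$$q(P)=0,\qquad \sum_s|q_s|\le2,\qquad|q(\mu)|\ge\epsilon/4.$$

Let $Pf=\lambda f$ with $\max_y|f_y|=1$. For $j<m$ we have $P^j|f|\ge\epsilon|f|$, so (3) gives $\nu^{\rm T}|f|\ge\epsilon$. Choose a state $x$ with $\nu_x|f_x|\ge\epsilon/n$. By (4), there are $a<m$ and, for each state $y$, some $a_y<m$ with
$$(P^a)_{ox}\ge\nu_x,\qquad(P^{a_y})_{yo}\ge2/N.$$

Let $0\le s\le\deg q$, so that $a+s+a_y\le L+3m\le2L$. If $\omega^{a+s+a_y}\ne1$, then $a+s+a_y\notin\mathcal T(\epsilon)$, and hence
$$\nu_x(P^s)_{xy}\cdot\frac2N\le u_{a+s+a_y}<\epsilon^3.$$
Put $g_y=\omega^{a+a_y}f_y$. Since $\mu^sf_x=\omega^{-s}(P^sf)_x$, we obtain
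$$\nu_x\bigl|(P^sg)_x-\mu^sf_x\bigr|\le\sum_y\nu_x(P^s)_{xy}\,\bigl|\omega^{a+s+a_y}-1\bigr|\le nN\epsilon^3.$$
Combining these estimates with the coefficients $q_s$ and using $q(P)g=0$ gives
$$\frac{\epsilon^2}{4n}\le\nu_x|f_x|\,|q(\mu)|\le2nN\epsilon^3.$$
Thus $N^3\epsilon\ge2$. This contradiction proves the claim.

It follows that $\psi=|\arg\lambda^d|$ lies in $(d/m,\pi]$. The numbers $\lambda^{L+id}$, $0\le i\le\lceil\pi/\psi\rceil$, turn in steps of $\psi$ through a total angle of at least $\pi$. They cannot all lie in the open right half-plane. Their exponents are at most $L+\pi m+d\le3L$. ∎

We next show that every multiple of the apparent period is, modulo $L$, a return time of controlled probability. Define
$$V(t)=\sup\{2^{-s/L}u_s:\ s\ge0,\ s\equiv t \pmod L\},\qquad \epsilon_j=N^{-2^{j+3}},\qquad d_j=d(\epsilon_j).$$
Then $V(0)=1$ and $V(s+t)\ge V(s)V(t)$. Also $\epsilon_0=N^{-8}$, $\epsilon_j=\epsilon_{j-1}^2$, and $d_j$ divides $d_{j-1}$.

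**Lemma 2.** *(a) If $t\ge nL$, then $u_t\ge N^{-t/L}V(t)$.*

*(b) There are numbers $E_1,E_2,\ldots\ge0$ with $\sum_jE_j\le6N$ such that $V(t)\ge\epsilon_j^{4E_j}$ whenever $j\ge1$ and $d_j$ divides $t$.*

*Proof.* (a) Write $t=jL+s$ with $0\le s<L$ and $j\ge n$. Put $M=\max_{0\le l<n}u_{lL+s}$. Lemma 3, applied to $Q$, gives $u_{iL+s}=(Q^iP^s)_{oo}\le2^iM$ for all $i\ge0$. Hence $V(t)\le M$. On the other hand, $u_t\ge u_L^{\,j-l}u_{lL+s}$ for each $l<n$, so $u_t\ge N^{-j}M$.

(b) Let $X$ be the image of $\mathcal T(\epsilon_1)$ in the group $\Gamma=d_1\mathbb Z/L\mathbb Z$. It contains $0$ and generates $\Gamma$. By Lemma 1(b), $|X|\ge L/N$, and in particular $d_1\le N$.

The $2N$-fold sumset of $X$ equals $\Gamma$. Otherwise its stabilizer $H$ is a proper subgroup, so $X\not\subseteq H$ and $|X+H|\ge2|H|$. By Theorem 5 the sumset would then have more than $N|X+H|\ge L$ elements, which is impossible.

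Put $e_1=2N$, and $e_j=d_{j-1}/d_j-1$ for $j\ge2$. Since $e_j\le d_{j-1}-d_j$ for $j\ge2$, we have $\sum_je_j\le3N$. For $j\ge2$, the set $\mathcal T(\epsilon_j)$ generates the group $d_j\mathbb Z/d_{j-1}\mathbb Z$ of order $e_j+1$. Each element of that group is thus a sum of at most $e_j$ generators. By induction, every multiple $t$ of $d_j$ is congruent modulo $L$ to a sum with at most $e_i$ terms from $\mathcal T(\epsilon_i)$ for each $1\le i\le j$.

On $\mathcal T(\epsilon_i)$ we have $V\ge\epsilon_i^3/4\ge\epsilon_i^4$. Hence
$$V(t)\ge\prod_{i=1}^j\epsilon_i^{4e_i}=\epsilon_j^{4E_j},\qquad\text{where } E_j=\sum_{i=1}^j2^{i-j}e_i.$$
Finally, $\sum_jE_j=2\sum_ie_i\le6N$. ∎

### 4.2. Fast Eigenvalues

Call an eigenvalue $\lambda$ *fast* if $0<|\lambda|^L<N^{-8}$, and *slow* if $|\lambda|^L\ge N^{-8}$. Then $\det(I-zP)=p_{\rm fast}(z)\,p_{\rm slow}(z)$, where each factor is the product of $1-\lambda z$ over the corresponding eigenvalues, with multiplicity.

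**Proposition 3.** *There is a polynomial $G\ge0$ with $G(0)=0$ and $\deg G\le400NL$ such that $p_{\rm fast}$ divides $1+G$, $u_t>0$ whenever $G_t>0$, and*
$$\sum_{t:\,G_t>0}G_t/u_t\le1/2.$$

*Proof.* We use the weighted norms $\|f\|_w=\sum_t|f_t|w(t)$ of Lemma 4, for the weights
$$w_j(t)=\epsilon_j^{-t/(4L)},\qquad w(t)=N^{2t/L}/V(t).$$

For $j\ge1$, let class $j$ consist of the $n_j$ eigenvalues with $\epsilon_j\le|\lambda|^L<\epsilon_j^{1/2}$. These classes partition the fast eigenvalues, and we consider only the nonempty ones. For each $\lambda$ in class $j$, Proposition 2 gives a multiple $t(\lambda)$ of $d_j$ in $[L,3L]$ with $\operatorname{Re}\lambda^{t(\lambda)}\le0$. We choose $t(\bar\lambda)=t(\lambda)$ and set
$$1+S_j(z)=\prod_{\lambda\text{ in class }j}\bigl(1-(\lambda z)^{t(\lambda)}\bigr).$$
As in (2), $S_j\ge0$. Its exponents are multiples of $d_j$, and $\deg S_j\le3n_jL$. Each monomial $(\lambda z)^{t(\lambda)}$ has $w_j$-norm at most $\epsilon_j^{1/4}\le N^{-4}$. Hence $\|S_j\|_{w_j}\le(1+N^{-4})^n-1\le1/2$.

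Apply Lemma 4 to $S_j$ with the weight $w_j$ and $T=(32E_j+8)L$. This gives $G_j\ge0$ such that $1+S_j$ divides $1+G_j$ and $\|G_j\|_{w_j}\le5$. Each exponent $t$ of $G_j$ is a multiple of $d_j$ in $[T,T+6n_jL]$. For such $t$, Lemma 2(b) and the inequality $N^2\le\epsilon_j^{-1/8}$ give
$$w(t)/w_j(t)\le\epsilon_j^{\,t/(8L)-4E_j}\le\epsilon_j.$$
Thus $\|G_j\|_w\le5\epsilon_j$.

The product $1+S=\prod_j(1+G_j)$ is divisible by $p_{\rm fast}$. It satisfies $S\ge0$ and $\|S\|_w\le\exp(5\sum_{j\ge1}\epsilon_j)-1\le1/2$. Moreover,
$$\deg S\le\sum_{j:\,n_j>0}(32E_j+8+6n_j)L\le(192N+14n)L\le196NL.$$

Apply Lemma 4 once more, to $S$, with the weight $w$ and $T=nL$. The resulting $G$ has exponents in $[nL,400NL]$ and $\|G\|_w\le5$. For each such exponent $t$, Lemma 2(a) gives $1/u_t\le N^{-n}w(t)<\infty$. Hence $\sum G_t/u_t\le5N^{-n}\le1/2$. ∎

### 4.3. Slow Eigenvalues

**Proposition 4.** *For $G$ as in Proposition 3, there is a polynomial $C\ge G$ with $C(0)=0$ and $\deg C\le1200NL$ such that $p_{\rm slow}$ divides $1-C$.*

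*Proof.* We first find a power series with the required zeros and then remove its tail. Put $J=400N$.

*A power series.* For $t\ge1$ and $|z|<1/\rho(K)$, let
$$F_t(z)=\sum_{s\ge0}(P^tK^s)_{oo}\,z^{t+s}=u_tz^t+\cdots.$$
This is the generating function of the first visit to $o$ at or after time $t$, for the chain started at $o$. Let $\mathbf e$ be the unit vector of the state $o$. From $P=K+\mathbf e\mathbf e^{\rm T}P$ we get the renewal identities
$$\det(I-zP)=\det(I-zK)(1-F_1),\qquad F_t-F_{t+1}=u_tz^t(1-F_1).$$
Consequently,
$$1-F_t(z)=\frac{\det(I-zP)}{\det(I-zK)}\sum_{s<t}u_sz^s. \tag{5}$$
By Lemma 1(c), all roots of $p_{\rm slow}$ lie in the disc $|z|<1/\rho(K)$.

Form a convex combination $\Phi$ of $F_1,\dots,F_{JL}$ as follows. Give weight $G_t/u_t$ to $F_t$ whenever $G_t>0$. Divide the remaining weight, which is at least $1/2$, equally among the $F_{jL}$ with $n\le j<2n$. By (5), $1-\Phi$ vanishes at the roots of $p_{\rm slow}$, with multiplicity.

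For $0\le s<L$ put $\beta_s=\max_{0\le l<n}(Q^lK^s)_{oo}$. If $l<n\le j<2n$, then $(Q^jK^s)_{oo}\ge u_L^{\,j-l}(Q^lK^s)_{oo}$. The coefficient of $z^{jL+s}$ in $F_{jL}$ is therefore at least $N^{-2n}\beta_s$. It follows that $\Phi\ge G$ and
$$\Phi_{jL+s}\ge G_{jL+s}+N^{-2n-1}\beta_s\qquad(n\le j<2n,\ 0\le s<L). \tag{6}$$

*The tail.* Put $H=K^L\le Q$ and $\delta=N^{-22}\ge\rho(H)$. Let $i\ge3J$. Since $K\le P$, the coefficient of $z^{iL+s}$ in any $F_t$ with $t\le JL$ is at most $(Q^JH^{i-J}K^s)_{oo}$. Applying Lemma 3 first to $H$ and then to $Q$ gives
$$\Phi_{iL+s}\le\sum_{l<n}\binom{i-J}{l}\delta^{i-J-l}(Q^{J+l}K^s)_{oo}\le2^{i+n}\delta^{i-J-n}\beta_s\le(4N^{-11})^i\beta_s. \tag{7}$$
The last step uses $i-J-n\ge i/2$. The same factor $\beta_s$ occurs in (6) and (7), so it does not matter how small it is.

*Removal of the tail.* Let $y_1,\dots,y_p$, with $1\le p\le n$, be the numbers $\lambda^{-L}$ for the slow eigenvalues. Their moduli are at most $N^8$. Let $R_i(y)$ be the remainder of $y^i$ modulo the real polynomial $M(y)=\prod_l(y-y_l)$. Newton's interpolation formula gives
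$$R_i(y)=\sum_{l=0}^{p-1}h_{i-l}(y_1,\dots,y_{l+1})\,(y-y_1)\cdots(y-y_l).$$
Here $h_{i-l}$ is the complete homogeneous symmetric polynomial, which has $\binom il$ monomials. The absolute values of the coefficients of $R_i$ thus sum to at most $(1+2N^8)^i\le(3N^8)^i$. Define
$$C(z)=\sum_{t<3JL}\Phi_tz^t+\sum_{i\ge3J}\ \sum_{s=0}^{L-1}\Phi_{iL+s}\,z^{nL+s}R_{i-n}(z^L).$$
The second sum contributes only to the coefficients of $z^{jL+s}$ with $n\le j<2n$. By (7), each such contribution converges absolutely and has modulus at most
$$\beta_s\sum_{i\ge3J}(12N^{-3})^i\le\beta_s\sum_{i\ge3J}N^{-i}\le N^{-2n-1}\beta_s.$$
So $C$ is a polynomial of degree less than $3JL$ with $C(0)=0$, and (6) gives $C\ge G$.

Finally, $\Phi-C$ is a series of multiples of $M(z^L)$ that converges locally uniformly for $|z|<1/\rho(K)$. Since $p_{\rm slow}$ divides $M(z^L)$, the polynomial $1-C$ vanishes at the roots of $p_{\rm slow}$, with multiplicity. ∎

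### 4.4. The Main Result

Put $c_0=5\cdot10^5$. No attempt has been made to optimize this constant.

**Theorem 2.** *(a) Let $A\in\mathbb R_+^{n\times n}$ be irreducible, with $n\ge2$ and $\rho(A)=1$. Suppose that $p_A(x)/(x-1)$ has a nonzero multiple of degree $m-1$ with nonnegative coefficients. Then $A$ has a nonnegative recursion of degree at most $c_0\,mn\ln(4n)$.*

*(b) Every admissible pair satisfies*
$$k_F\le k_{\rm vert}\le c_0\,n\ln(4n)\,k_F.$$

*Proof.* (a) Take $G$ and $C$ from Propositions 3 and 4. Then $\det(I-zP)$ divides
$$(1-C)(1+G)=1-D,\qquad\text{where } D=(C-G)+CG\ge0\text{ and }D(0)=0.$$
With $k=n+\deg D$, the polynomial $x^k(1-D(1/x))$ is a multiple of $p_A$. By the Cayley–Hamilton theorem it gives a nonnegative recursion. Its degree satisfies
$$k\le n+1600NL\le n+428800\,mn\ln N\le c_0\,mn\ln N.$$

(b) Combine (a) with Proposition 1(a)–(c). ∎

**Corollary 1.** *(a) Every admissible pair satisfies*
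$$\frac\pi\theta<k_{\rm vert}\le c_0\,n^2\ln(4n)\,\frac\pi\theta.$$

*(b) Let $A\in\mathbb R_+^{n\times n}$, $n\ge2$, be irreducible, with no eigenvalue in $(0,\infty)$ other than $\rho(A)$. Let $B$ be any nonnegative input matrix, with no rank condition. Then $\mathrm{Conset}_{\rm f}(A,B)=\mathrm{Conset}_k(A,B)$ whenever*
$$k\ge c_0\,n\ln(4n)\Bigl(1+\pi\sum_{j\ge2}1/\theta_j\Bigr).$$

*Proof.* Proposition 1(d) gives $\pi/\theta<k_F\le n\pi/\theta$, so (a) follows from Theorem 2(b). For (b), apply Theorem 2(a) to the polynomial (2) and multiply the recursion by $B$. ∎

**Remark 1.** Corollary 1 supplies the bound on $k_{\rm vert}$ that the finite-time test in [1, Sec. 5] assumes. It also identifies the only cause of a long horizon. Along a sequence of admissible pairs of fixed dimension, $k_{\rm vert}\to\infty$ if and only if $\theta\to0$.

**Remark 2.** The rank condition cannot be dropped from Theorem 2(b). For $0<s<1$, let $M$ be the symmetric matrix with eigenvectors $(1,1,1)$, $(1,1,-2)$, $(1,-1,0)$ and eigenvalues $1,s,s^2$. Its entries are positive, so $A=\left[\begin{smallmatrix}0&M\\M&0\end{smallmatrix}\right]$ is irreducible. Let $b$ be $\mathbf 1$ plus small nonzero eigenvectors of $A$ for $-s$ and $-s^2$. The controllable cones are then linear copies of those in Example 1.

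## 5. Sharpness of the Bound

**Theorem 3.** *For infinitely many $n$ there is an admissible pair of dimension $n$ with*
$$k_{\rm vert}\ge\frac{n}{1200\,(2\log_2n+3)^4}\;k_F.$$

The system is a cycle of length $h$ whose phase slips only rarely. It is given a decaying mode that rotates at exactly the frequency of the cycle.

*Proof.* Fix an integer $h\ge200$, and let $l$ be the least even integer with $2^l\ge h^2$. Put $n=h(l+1)$ and $\gamma=1/(7(l+1))$. Below, $\varepsilon>0$ is sufficiently small in terms of $h$.

*The system.* Let $Z$ be the cyclic permutation matrix of order $h$, and let $E=\mathbf 1\mathbf 1^{\rm T}/(l+1)$ have order $l+1$. Let the columns of $U\in\mathbb R^{(l+1)\times l}$ form an orthonormal basis of $\mathbf 1^\perp$. Write the companion matrix of $x^l+\sigma$ as $D_0-\sigma D_1$, where $D_0$ is a shift and $D_1$ has a single nonzero entry $1$. Define
$$W=\tfrac16(4I+Z+Z^{-1})\otimes E+\gamma\,I\otimes UD_0U^{\rm T}-\gamma\bigl(Z+Z^{-1}-2\cos\tfrac{2\pi}h\,I\bigr)\otimes UD_1U^{\rm T},$$
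$$A=(Z\otimes I)\bigl((1-\varepsilon)I+\varepsilon W\bigr).$$
The entries of $UD_iU^{\rm T}$ have modulus at most $1$. Hence the diagonal and the cyclically adjacent blocks of $W$ are positive, and its other blocks vanish. Since $U^{\rm T}\mathbf 1=0$, the matrix $W$ is stochastic. Thus $A$ is stochastic and irreducible.

Diagonalizing $Z$ splits $A$ into one block for each $h$-th root of unity $\omega$. The eigenvalues of that block are
$$\omega\Bigl(1-\varepsilon+\varepsilon\,\frac{4+\omega+\bar\omega}6\Bigr)\quad\text{and}\quad\omega(1-\varepsilon+\varepsilon\gamma\xi),\qquad\text{where }\xi^l=2\cos\frac{2\pi}h-\omega-\bar\omega. \tag{8}$$
We have $|\gamma\xi|\le2\gamma<1/3\le(4+\omega+\bar\omega)/6$, and companion matrices are nonderogatory. So each block is nonderogatory. Its eigenvalues tend to $\omega$ as $\varepsilon\to0$, so different blocks have disjoint spectra. Hence $A$ is nonderogatory, and a generic positive vector $b$ satisfies the rank condition.

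*The capture time.* Eigenvalues from blocks with $\omega\ne1$ have $\theta_j\ge\pi/h$. For $\omega=1$ we have $\xi^l=-4\sin^2(\pi/h)$, so $|\xi|\ge1/2$. Since $l$ is even, $|\operatorname{Im}\xi|\ge\frac12\sin(\pi/l)\ge1/l$. The corresponding $l$ eigenvalues satisfy $\theta_j\ge|\operatorname{Im}\lambda_j|\ge\varepsilon\gamma/l$. The pair is therefore admissible, and Proposition 1(d) gives
$$k_F\le\frac{\pi l^2}{2\varepsilon\gamma}+O_h(1)\le\frac{12(l+1)^3}\varepsilon. \tag{9}$$

*The vertex number.* Let $Y_t$ be the random walk on $\mathbb Z$ that starts at $0$, takes each of the steps $\pm1$ with probability $\varepsilon/6$, and otherwise stays. Then $\mathbb E\,\omega^{t+Y_t}$ is the $t$-th power of the first eigenvalue in (8). For $\omega=e^{\pm2\pi i/h}$ we have $\xi=0$, so $(1-\varepsilon)e^{\pm2\pi i/h}$ are eigenvalues too.

Let $\varphi(t)=1$ if $\operatorname{dist}(t,h\mathbb Z)\ge h/12$, and $\varphi(t)=0$ otherwise. Expanding this $h$-periodic function in a finite Fourier series shows that (1) applies to
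$$x_t=3\,\mathbb E\,\varphi(t+Y_t)+(1-\varepsilon)^t\cos(2\pi t/h).$$

Put $\eta_t=\Pr(|Y_t|\ge h/12)$, and let $t\le h/(48\varepsilon)$. Since $\mathbb E\,e^{\pm Y_t}\le e^{\varepsilon t}$, Markov's inequality gives
$$3\eta_t\le6e^{\varepsilon t-h/12}\le e^{-2\varepsilon t}\le(1-\varepsilon)^t.$$
For such $t$ we obtain three estimates:

- If $\operatorname{dist}(t,h\mathbb Z)\le h/6$, the cosine is at least $1/2$, so $x_t\ge\frac12(1-\varepsilon)^t$.
- If $\operatorname{dist}(t,h\mathbb Z)>h/6$, then $x_t\ge3(1-\eta_t)-1\ge1$.
- If $h$ divides $t$, then $x_t\le3\eta_t+(1-\varepsilon)^t\le2(1-\varepsilon)^t$.

Let $t^*$ be the largest multiple of $h$ not exceeding $h/(48\varepsilon)$. For $0\le t\le t^*-2/\varepsilon$, these estimates give
$$x_t\ge\tfrac12(1-\varepsilon)^t\ge\tfrac12e^2(1-\varepsilon)^{t^*}>x_{t^*}.$$
By (1),
$$k_{\rm vert}>t^*-\frac2\varepsilon\ge\frac h{48\varepsilon}-h-\frac2\varepsilon\ge\frac h{100\,\varepsilon}.$$
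Together with (9), this yields $k_{\rm vert}/k_F\ge n/(1200(l+1)^4)$. Finally, $l+1\le2\log_2n+3$. ∎

## 6. Conclusion

For irreducible single-input positive systems of full rank with a polyhedral controllable cone, one direction controls the time needed to reach all others. Every reachable state can be reached within $O(n\log n)$ times the number of steps needed for the Frobenius eigenvector. A factor of order $n/\log^4n$ occurs for infinitely many $n$. In each fixed dimension the vertex number has order $1/\theta$, whatever the moduli of the eigenvalues.

Two quantitative questions remain open. The first is the correct power of $\log n$ between Theorems 2 and 3. The second is whether the factor $n^2\log n$ in Corollary 1(a) can be made nearly linear in $n$.

## Appendix A. Auxiliary Results

We use two published results. The first is the spectral formula for Kemeny's constant. Its periodic case follows from the aperiodic one by passing to $(I+P)/2$, which doubles both sides.

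**Theorem 4** ([12, 13]). *Let $P$ be an irreducible stochastic matrix with stationary distribution $\nu$ and eigenvalues $1,\lambda_2,\dots,\lambda_n$. Let $T_y$ be the first time $t\ge0$ at which the chain is in state $y$. Then $\sum_y\nu_y\,\mathbb E_xT_y=\sum_{j\ge2}(1-\lambda_j)^{-1}$ for every state $x$.*

**Theorem 5** (Kneser; see [14, Ch. 4]). *Let $X$ be a nonempty subset of a finite abelian group. Let $Y=X+\dots+X$, with $j$ summands, and let $H=\{g:g+Y=Y\}$. Then $|Y|\ge j|X+H|-(j-1)|H|$.*

The next lemma follows from the standard loop-erasure, or last-exit, decomposition of a walk.

**Lemma 3.** *Let $M\in\mathbb R_+^{n\times n}$, and let $\delta>0$ satisfy $\delta\ge\rho(M)$. Then, for every $j\ge0$,*
$$M^j\le\sum_{l=0}^{n-1}\binom jl\delta^{j-l}M^l.$$

*Proof.* Expand an entry of $M^j$ as a sum over walks. Cut a walk at its last visit to its initial vertex. If the walk continues, take its next edge and repeat. This decomposes the walk injectively into a path with $l<n$ edges and one closed walk at each of the $l+1$ vertices of the path. The lengths of the closed walks sum to $j-l$, which leaves $\binom jl$ choices of lengths. The closed walks of length $i$ at a vertex $v$ have total weight $(M^i)_{vv}\le\delta^i$. Summing over the paths proves the claim. ∎

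A *weight* is a function $w:\{0,1,\dots\}\to(0,\infty]$ with $w(0)=1$ and $w(s+t)\le w(s)w(t)$. With the convention $0\cdot\infty=0$, the quantity $\|f\|_w=\sum_t|f_t|w(t)$ is submultiplicative. The last lemma uses multiplication by a truncated reciprocal, a device of Turán; see [9, Sec. 3].

**Lemma 4.** *Let $w$ be a weight and let $T\ge1$. Let $S\ge0$ be a polynomial with $S(0)=0$ and $\|S\|_w\le1/2$. Then $1+S$ has a multiple $1+G$ such that $G\ge0$, $\|G\|_w\le5$, and all exponents of $G$ lie in $[T,T+2\deg S]$. If $S$ is a polynomial in $z^d$, so is $G$.*

*Proof.* Let $U$ consist of the terms of degree less than $T$ in the power series $1/(1+S)$. Then $\|U\|_w\le2$ and $(1+S)U=1+H$, where the exponents of $H$ lie in $[T,T+\deg S]$. Since $1+\|H\|_w\le3$, we have $\|H\|_w\le2$.

Put $|H|=\sum_t|H_t|z^t$ and $G=H+(1+S)|H|$. Then $G\ge0$, $\|G\|_w\le5$, and $1+G=(1+S)(U+|H|)$. The claims about exponents follow from the construction. ∎
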